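# Pessimism Traps and Random Subsidies: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Diana, Ravichandran and Tolbert showed that, in the information cascade model with binary actions and signals, random subsidies bring all $k$ groups of a population into cascades on their own correct actions with probability at least $1-\delta$. The government must know the signal strengths and draw from a range of subsidies wide enough for $\delta$, but it need not know which action is right for whom. We give a short, self-contained proof of this theorem under the same assumptions. One identity for the exponential of a random walk, used at two bases with Markov's inequality, replaces a gambler's-ruin recurrence, a coupling and two concentration bounds. The proof also reduces the bound on the number of rounds by a factor of at least $k/p_{\min}$, where each subsidy value has probability at least $p_{\min}$.

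## 1 Introduction

People who learn from one another's choices can settle on the wrong one. Once enough predecessors agree, a rational newcomer imitates them whatever her own evidence says, and her choice teaches her successors nothing. Economists call this an *information cascade* [1, 2]. In philosophy, Morton [6] describes a *pessimism trap*, in which discouraging evidence leads people to modest goals, and their choices then add to that evidence.

Blum, Diana, Ravichandran and Tolbert [3] model pessimism traps as incorrect cascades and ask how a government can undo them. A subsidy of the right size makes an agent's action disclose her private signal. Their main theorem [3, Theorem 3] says that the government can simply guess this size at random. If it draws from a sufficiently wide range for long enough, then with high probability every community reaches the cascade that is correct for it. This paper gives a simpler proof of that theorem.

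### 1.1 Our Contributions

As in [3], we follow the number $X_t$ of correct signals minus incorrect signals that a group has disclosed by round $t$. The original analysis of this walk has four parts:

- a coupling with a slower, homogeneous walk (Lemma 15 there);
- a recurrence for the probability of exiting on the wrong side (Lemma 13);
- a Hoeffding bound and a quadratic inequality for the duration (Lemma 14);
- a second concentration bound for the number of agents the group receives.

We replace all four by computing the expected change of $b^{-X_t}$ in one round. Let $p$ be the group's signal strength. For $b=p/(1-p)$ the expectation is constant, so the group is unlikely to be confidently wrong. For $b=2p$ it shrinks geometrically as long as the walk can move, so the group is unlikely to be undecided. Arrivals and subsidies enter only through the probability of moving, and need no separate analysis.

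To summarize, in the setting of [3] we provide:

1. A proof of the main theorem that uses only Bayes' rule, conditional expectation, Markov's inequality and a union bound.
2. A bound on the number of rounds that is smaller by a factor of at least $k/p_{\min}$, from the same proof.
3. A short supplement showing that, with the same probability, the correct cascades last forever even if the subsidies continue.

Section 2 sets up the model, and Section 3 describes how one group responds to a subsidy. Section 4 states the results for $k$ groups. Complete proofs are in Appendices A and B, and they use no result of [3].

### 1.2 Related Work

The cascade model is due to Bikhchandani, Hirshleifer and Welch [2]; see also Banerjee [1]. The game with several groups, the random subsidy scheme and its description as a random walk come from [3]. Ravichandran's thesis [8, Section 6.4.2] presents the theorem with the same proof outline. We know of no other proof.

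Our tools are classical. The martingale $((1-p)/p)^{X_t}$ goes back to de Moivre's solution of the gambler's ruin problem. As a likelihood ratio, it gives the error bounds for Wald's sequential test [11], and it is central to the study of herding by Smith and Sørensen [9].

The closest work in technique is that of Peres, Rácz, Sly and Stuhl [7, Section 2.2]. In their model some unidentified agents follow their signals, and they apply Markov's inequality to fractional powers of the likelihood ratio. Our $(2p)^{-X_t}$ is such a power. Setting a contracting potential to zero on absorption and then applying Markov's inequality is the method of multiplicative drift [4, 5]. What we add is the observation that these ideas give the whole theorem of [3], together with a choice of base that makes the calculation exact.

## 2 Preliminaries and Basic Model

We first describe one group. Write the two actions as $A=+1$ and $B=-1$. The correct action $\theta$ is unknown and uniformly distributed on $\{\pm1\}$. It pays $R>0$, and the other action pays $0$.

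Agents act one at a time. Each has a private signal $s\in\{\pm1\}$ that equals $\theta$ with probability $p\in(1/2,1)$, and the signals are independent given $\theta$. Each agent is also offered a *subsidy* $r\in\mathbb R$, which pays $r$ for choosing $A$ if $r\ge0$, and $|r|$ for choosing $B$ otherwise. Subsidies are public and independent of $\theta$ and the signals. An agent sees the earlier actions, maximizes her expected payoff, and follows her signal in case of a tie.

**Definition 1 (Up-Cascade).** The group is in an *up-cascade* if, whichever signal the next agent receives, her posterior gives the correct action probability greater than $1/2$.

Logarithms are natural. We write
$$\lambda=\frac{p}{1-p},\qquad f(y)=\frac{\lambda^y-1}{\lambda^y+1}.$$
When the odds of $A$ against $B$ are $\lambda^y$, the probability of $A$ minus that of $B$ is $f(y)$. The function $f$ is strictly increasing.

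## 3 Signal-Revealing Subsidies

A subsidy makes an agent follow her signal when it offsets the public evidence to within one signal.

**Definition 2.** A subsidy $r$ is *revealing at* $x\in\mathbb Z$ if
$$R f(x-1)\le -r\le R f(x+1).\tag{1}$$
The *position* of the group starts at $0$. If an agent's subsidy is revealing at the current position, her action is added to the position. Otherwise the position is unchanged.

A revealing subsidy exists at every $x$, for example $r=-Rf(x)$.

**Lemma 1.** *Suppose the group is at position $x$. Then the odds of $A$ given the public history are $\lambda^x$. The next agent follows her signal if her subsidy is revealing at $x$, and otherwise her action does not depend on her signal. If $\theta x\ge2$, the group is in an up-cascade, and without further subsidies all later agents choose $\theta$.*

**Proof Sketch.** An agent with signal $s$ values $A$ above $B$ by $r+Rf(x+s)$. Condition (1) says that this agrees in sign with $s$ for both signals, allowing ties. Appendix A gives the induction. $\square$

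**Remark 1.** Definition 5 of [3] specifies its subsidies by the property that they reveal the signal, which by Lemma 1 is condition (1). We use this property rather than the closed form in [3, Theorem 1], which does not always satisfy it. At $p=2/3$ and $x=-2$ that formula gives $r=R$, whereas (1) requires $R/3\le r\le 7R/9$.

## 4 Extension to Multiple Groups

We now turn to $k$ groups served by one government, which observes neither group membership nor actions.

### 4.1 Formally Defining the Setting

**Definition 3.** Each group $j\in[k]$ has a correct action $\theta_j$, with a uniform prior, and a signal strength $p_j\in(1/2,1)$. In each round $t=1,2,\dots$, a group is drawn, group $j$ with probability $g_j\ge g_{\min}>0$, and the government draws a subsidy $r_t\sim\mathcal D$. These draws are independent of each other, of the past and of the correct actions. A new agent of the chosen group then receives a fresh signal and acts as in Section 2. She sees all subsidies so far and the history of her own group.

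Conditional on the arrivals and subsidies, each group is an instance of Section 2, so Lemma 1 applies to it. Let $X_t^{(j)}$ be $\theta_j$ times the position of group $j$ after round $t$, so that positive values favor the correct action. For $0<\delta<1$, put
$$p=\min_j p_j,\qquad \lambda_j=\frac{p_j}{1-p_j},\qquad N=\frac{3k}{\delta},\qquad L_j=\max\left\{2,\ \frac{\log(N-1)}{\log\lambda_j}\right\}.$$

**Definition 4.** The distribution $\mathcal D$ is *admissible for $\delta$* if:

- (a) every element of its support has probability at least $p_{\min}>0$;
- (b) for every group $j$ and every integer $x$ with $|x|<L_j$, its support contains a subsidy that is revealing at $x$ for group $j$.

**Remark 2.** These are the assumptions of [3]. Condition (a) appears in the statement of their theorem. Condition (b) makes explicit the range of $x$, which their Definition 5 leaves unstated. Their scheme covers the positions $|x|\le1$ that precede a cascade, and their proof uses a revealing subsidy at every position strictly between $\pm\log(N-1)/\log\lambda$. We allow the support to contain any further values.

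### 4.2 Main Result

**Theorem 1.** *Consider the game of Definition 3, with $0<\delta<1$ and $\mathcal D$ admissible for $\delta$. Fix any correct actions $\theta_1,\dots,\theta_k$ and any integer*
$$t\ \ge\ T_0:=\frac{4\log(3k/\delta)}{g_{\min}\,p_{\min}\,(2p-1)^2}.$$
*With probability at least $1-\delta$, we have $X_t^{(j)}\ge L_j$ for every $j$. On this event all $k$ groups are in up-cascades after round $t$, and if the subsidies then stop, every later agent chooses her group's correct action.*

**Proof Sketch.** Fix a group. **(1)** Compute the expected change of $b^{-X_t}$ in one round. **(2)** At $b=\lambda_j$ the expectation is constant, which gives $\mathbb P[X_t\le-L_j]\le1/(N-1)$. **(3)** At $b=2p_j$ it contracts wherever the walk can move, which gives $\mathbb P[|X_t|<L_j]\le1/N$. A union bound finishes the argument. The complete proof is in Appendix B.1. $\square$

**Corollary 1 ([3, Theorem 3]).** *Under the same assumptions, with probability at least $1-\delta$ all $k$ groups are in up-cascades after*
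$$T=\frac{2k}{g_{\min}}\left(\frac{2\,\frac{\log(3k/\delta-1)}{\log(p/(1-p))}}{p_{\min}(2p-1)}+\frac{2\log(3k/\delta)}{p_{\min}^2(2p-1)^2}+\log(3k/\delta)\right)$$
*rounds, with $T$ rounded in either direction.*

**Proof.** After multiplying out, the first term is positive, the second equals $(k/p_{\min})T_0$, and the third exceeds $1$. Hence $\lfloor T\rfloor\ge(k/p_{\min})T_0\ge T_0$, and Theorem 1 applies. $\square$

The statement in [3] also allows $\delta\ge1$, where it is vacuous.

The original proof tracks whether a group reaches its upper threshold before its lower one. Our two exponentials also give this. They show in addition that the government can safely stop at any time after $T_0$, or never.

**Proposition 1.** *Under the same assumptions, suppose the subsidies continue forever. With probability at least $1-\delta$, every group $j$ satisfies $X_t^{(j)}>-L_j$ for all $t\ge0$, and $X_t^{(j)}\ge L_j$ for all $t\ge T_0$.*

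**Proof Sketch.** Replace Markov's inequality by its maximal form; see Appendix B.2. $\square$

**Remark 3.** To compare the bounds, let the groups be equally likely and have a common signal strength, so that $g_{\min}=1/k$ and all $L_j$ equal one value $L$. Take $\mathcal D$ uniform on $\{-Rf(x):x\in\mathbb Z,\ |x|<L\}$, so that $1/p_{\min}=2\lceil L\rceil-1$. Then $T_0$ has order $kL\log(3k/\delta)/(2p-1)^2$. The bound $T$ has $k^2L^2$ in place of $kL$.

## References

[1] A. V. Banerjee. A simple model of herd behavior. *Quarterly Journal of Economics*, 107(3):797–817, 1992.

[2] S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 100(5):992–1026, 1992.

[3] A. Blum, E. Diana, K. Ravichandran and A. Tolbert. Pessimism traps and algorithmic interventions. *FORC 2025*, LIPIcs 329, Article 5. Numbering follows the full version, arXiv:2406.04462.

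[4] B. Doerr and L. A. Goldberg. Drift analysis with tail bounds. *Parallel Problem Solving from Nature (PPSN XI)*, 2010.

[5] B. Doerr, D. Johannsen and C. Winzen. Multiplicative drift analysis. *GECCO 2010*. Full version: arXiv:1101.0776.

[6] J. M. Morton. Resisting pessimism traps: The limits of believing in oneself. *Philosophy and Phenomenological Research*, 104(3):728–746, 2022.

[7] Y. Peres, M. Z. Rácz, A. Sly and I. Stuhl. How fragile are information cascades? arXiv:1711.04024, 2017.

[8] K. Ravichandran. *Algorithmic Approaches to Sequential Decision-Making and Social Epistemology*. PhD thesis, Toyota Technological Institute at Chicago, 2026. arXiv:2607.20636.

[9] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica*, 68(2):371–398, 2000.

[10] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[11] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2):117–186, 1945.

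## A Proof of Lemma 1

We use induction on the number of agents. Initially the position is $0$ and the public odds are $1$. Suppose the position is $x$ and the public odds are $\lambda^x$. By Bayes' rule, an agent with signal $s$ has odds $\lambda^{x+s}$, so she values $A$ above $B$ by $r+Rf(x+s)$.

She therefore chooses $A$ on signal $+1$ exactly when $r+Rf(x+1)\ge0$, and $B$ on signal $-1$ exactly when $r+Rf(x-1)\le0$. Since $f$ is increasing, at least one of these inequalities holds.

- If both hold, which is condition (1), her action equals $s$. The position becomes $x+s$ and the public odds become $\lambda^{x+s}$.
- If only one holds, she takes the same action on both signals. Neither the position nor the public odds change.

Later agents know $x$ and $r$, so they know which case occurred. This completes the induction.

If $\theta x\ge2$, the agent's odds for the correct action are at least $\lambda>1$ after either signal, so the group is in an up-cascade. With $r=0$ she chooses $\theta$ on both signals. The position is then unchanged, and the same argument applies to each of her successors. $\square$

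## B Details for Multiple Groups

### B.1 Proof of Theorem 1

All probabilities are conditional on $\theta_1,\dots,\theta_k$, and $\mathcal F_t$ denotes everything that has happened through round $t$. Fix a group $j$, and write $X_t,\lambda,L$ for $X_t^{(j)},\lambda_j,L_j$. Note that $X_0=0$ and $N>3$.

**(1) One round.** Let
$$a(x)=g_j\cdot\mathbb P_{r\sim\mathcal D}\big[r\text{ is revealing at }\theta_jx\text{ for group }j\big].$$
By Definition 4(a), each $a(x)$ is either $0$ or at least $g_{\min}p_{\min}$. By Definition 4(b), $a(x)>0$ whenever $|x|<L$.

By Lemma 1, given $\mathcal F_t$, the walk steps up with probability $a(X_t)p_j$, steps down with probability $a(X_t)(1-p_j)$, and otherwise stays where it is. Hence, for every $b>0$,
$$\mathbb E\big[b^{-X_{t+1}}\mid\mathcal F_t\big]=b^{-X_t}\big(1-a(X_t)\,h(b)\big),\qquad h(b):=1-\frac{p_j}{b}-(1-p_j)\,b.\tag{2}$$
We use two values:
$$h(\lambda)=0,\qquad h(2p_j)=\tfrac12-2p_j(1-p_j)=\tfrac12(2p_j-1)^2.$$

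**(2) The group is unlikely to be confidently wrong.** Equation (2) with $b=\lambda$ gives $\mathbb E[\lambda^{-X_t}]=1$. By Markov's inequality,
$$\mathbb P[X_t\le-L]\le\lambda^{-L}\le\frac1{N-1}.$$

**(3) The group is unlikely to be undecided.** Put
$$Y_t=(2p_j)^{-X_t}\,\mathbf 1[a(X_t)>0],\qquad c=\tfrac12\,g_{\min}\,p_{\min}(2p-1)^2.$$
Then $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1-c)Y_t$. Indeed, if $a(X_t)=0$, the walk does not move and both sides are $0$. Otherwise $a(X_t)h(2p_j)\ge c$, and the inequality follows from $Y_{t+1}\le(2p_j)^{-X_{t+1}}$ and equation (2). Since $Y_0=1$ and $cT_0=2\log N$,
$$\mathbb E[Y_t]\le e^{-ct}\le N^{-2}\qquad\text{for }t\ge T_0.$$

Every integer $x<L$ satisfies $x\le1$ or $\lambda^x<N-1$. As $1<2p_j<\min\{2,\lambda\}$, in either case $(2p_j)^x<N$. Thus $|X_t|<L$ implies $Y_t>1/N$, and Markov's inequality gives
$$\mathbb P[|X_t|<L]\le N\,\mathbb E[Y_t]\le\frac1N.$$

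Adding the two bounds,
$$\mathbb P[X_t<L]\le\frac1{N-1}+\frac1N<\frac3N=\frac\delta k.$$
A union bound over the groups proves the first claim. The other claims follow from Lemma 1, because $L_j\ge2$. $\square$

### B.2 Proof of Proposition 1

Ville's inequality [10] states that a nonnegative supermartingale $(Z_t)_{t\ge u}$ satisfies
$$\mathbb P[Z_t\ge z\text{ for some }t\ge u]\le\mathbb E[Z_u]/z\qquad\text{for every }z>0.$$
To prove it, stop $Z$ the first time it is at least $z$, apply Markov's inequality to the stopped process at time $n$, and let $n\to\infty$.

Appendix B.1 shows that $\lambda^{-X_t}$ and $Y_t$ are nonnegative supermartingales. Apply the inequality to the first with $u=0$ and $z=\lambda^L$, and to the second with $u=\lceil T_0\rceil$ and $z=1/N$. This gives
$$\mathbb P[X_t\le-L\text{ for some }t\ge0]\le\frac1{N-1},\qquad \mathbb P[|X_t|<L\text{ for some }t\ge T_0]\le\frac1N.$$
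Outside these two events the group satisfies both conclusions, and the same union bound completes the proof. $\square$
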